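# High dimensional change-point detection under changing covariance: exact thresholds for the complete graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph spanning ratios test for a change in mean or variance with thresholds that need no training data. These thresholds are exact when all observations have the same covariance $\sigma^2I$. We determine the worst case when every Gaussian observation has its own unknown covariance matrix, subject only to a lower bound $k$ on its effective rank. For a window of $n+n$ observations in any dimension, the tail of the mean ratio is bounded by that of $F_{k,(n-1)k}$, and the bound is attained for integer $k$. It holds for $k\ge4$ on an explicit range of levels, whose upper end tends to $1/2$ as $k$ grows. This is a high-dimensional counterpart of the Bakirov–Székely theorem on Student's test. For spherical observations, their constant $3$ becomes $1+2/k$, which is sharp. The resulting mean test attains the minimax separation radius, including its constant, for every fixed window as $k\to\infty$. The variance test is minimax in finite samples.

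## 1 Introduction

Online change-point detection (CPD) is used to monitor markets, sensor networks and other sources of high-dimensional data. A timely alarm requires a short scanning window, which cannot support an estimate of a large covariance matrix. The covariance also moves: volatilities and correlations of stock returns change even when the mean is stable. A threshold learned from an earlier period may then give the wrong false alarm rate.

Sun, Papagiannouli and Spokoiny (2022) proposed the graph spanning ratios (GSR), which compare the total squared edge lengths of complete graphs built on a window and on its two halves. Under a constant covariance $\sigma^2I$ these ratios have Fisher laws, so their thresholds can be fixed in advance. For unequal eigenvalues they suggest the Welch–Satterthwaite approximation, and Papagiannouli, Sun and Spokoiny (2025) resample a training set. The approximation can be poor at small levels. For $\Sigma=\mathrm{diag}(d^{3/4},1,\dots,1)$, let $n$ and then $d$ tend to infinity. The nominal level $0.001$ becomes $\mathbb P(\chi_1^2>1+3.09\sqrt2)\approx0.02$.

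The mean ratio is the trace statistic of Dempster (1958). Its variants have been calibrated by limit theorems and chi-squared approximations (Bai and Saranadasa, 1996; Chen and Qin, 2010; Wang, 2026), and by concentration inequalities (Blanchard and Fermanian, 2021). These works assume a common covariance within each sample. For scalar data there is an exact theory without this assumption. Bakirov and Székely (2006) proved that, for independent centred Gaussian variables and $r\ge3$, the probability of $(\sum X_i)^2>r\sum X_i^2$ is largest at equal variances; see also Székely (2006). Ibragimov and Müller (2010, 2016) built a method of robust inference on this theorem and treated two scalar samples. Student's thresholds, however, do not improve with the dimension.

A second line of work compares the tails of positive Gaussian quadratic forms by majorization (Bock et al., 1987; Székely and Bakirov, 2003). Hallman (2024) identifies the extremal positive form under an effective rank bound, and conjectures how the start of the tail depends on that bound. Our forms are indefinite, and their spectra depend on $2n$ matrices that need not commute.

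The key contribution of this paper is the exact size of the mean GSR test over all covariance sequences of effective rank at least $k$. The proof has two parts. We first show that spherical $k$-dimensional noise is least favourable for a general quadratic test. We then find the least favourable sequence of variances. The integral formula behind the scalar theorem diverges for $k\ge2$, so this part needs a different argument, based on log-concavity.

Section 2 describes the procedure, and Section 3 gives its level, power and minimum radius. Proofs are in the Appendix.

## 2 Online change-point detection under changing covariance

We observe $Y_1,Y_2,\ldots\in\mathbb R^d$ with means $\mu_i$ and covariances $\Sigma_i$. The null hypothesis of the mean test is that $\mu_i$ is constant, while $\Sigma_i$ may change at every step. The variance test looks for a change in the total variance $\operatorname{tr}\Sigma_i$.

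### 2.1 Notation

Degrees of freedom of $\chi^2$ and $F$ laws may be real numbers. We write $F^{-1}_{p,q}(\alpha)$ and $z_\alpha$ for the upper $\alpha$-quantiles of the Fisher and standard normal laws. Further, $J_n$ is the $n\times n$ matrix of ones and $C_n=I-J_n/n$.

**Definition 2.1.** For $k\ge1$, let
$$\mathcal C_k=\{\Sigma\succeq0:\ \operatorname{tr}\Sigma\ge k\|\Sigma\|_{\rm op}\}.$$

Thus no direction carries more than a fraction $1/k$ of the total variance. For example, every nonnegative multiple of a correlation matrix with absolute row sums at most $L\le d$ belongs to $\mathcal C_{d/L}$.

### 2.2 Graph spanning ratio

Label a window $Y_1,\dots,Y_{2n}$, with $n\ge2$. Let $G$, $G^-$ and $G^+$ be the complete graphs on the window, its left half and its right half. Write $\|W_G\|^2$ for the sum of squared edge lengths of $G$. The ratios of Sun et al. (2022) are
$$R_{\mu,n}=\frac{\|W_G\|^2}{\|W_{G^-}\|^2+\|W_{G^+}\|^2},\qquad R_{\sigma+,n}=\frac1{R_{\sigma-,n}}=\frac{\|W_{G^+}\|^2}{\|W_{G^-}\|^2}.$$
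Let $\bar Y_\pm$ be the means of the halves and $SS_\pm$ their centred sums of squares. Then $R_{\sigma+,n}=SS_+/SS_-$, and
$$\bar R_{\mu,n}:=(n-1)(R_{\mu,n}-2)=\frac{n(n-1)\|\bar Y_+-\bar Y_-\|^2}{SS_-+SS_+}.\tag{2.1}$$

### 2.3 Thresholds for the online detection

Fix $k\ge4$ and put $m=(n-1)k$. We use the thresholds
$$\rho_{\mu,n}(\alpha)=F^{-1}_{k,m}(\alpha),\qquad\rho_{\sigma,n}(\alpha)=F^{-1}_{m,m}(\alpha).$$
A mean threshold $x>0$ is called *admissible* if
$$r:=\frac{nx}{n-1+x}\ \ge\ 1+\frac5{k-2}.\tag{2.2}$$
A variance threshold is admissible if it is at least $(m+4)/(m-2)$.

For $n=5$ and $k=10$, condition (2.2) asks for $x\ge1.93$, and the 5% threshold is $2.08$. For $n=20$ and $k=100$ it asks for $x\ge1.054$, and the 5% threshold is about $1.25$. Student's squared threshold for that window is $4.38$. Since $\rho_{\mu,n}(\alpha)-1$ is of order $k^{-1/2}$, every $\alpha<1/2$ gives an admissible threshold for large $k$.

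**Algorithm 1 (Online detection).** Choose a set $\mathfrak N$ of window sizes, and levels $\alpha_{n,t}$ whose thresholds are admissible. For each time $t$ and each $n\in\mathfrak N$ with $2n\le t$:

1. Compute the ratios from the last $2n$ observations.
2. Report a mean change if $\bar R_{\mu,n}>\rho_{\mu,n}(\alpha_{n,t})$.
3. Report a variance change if $R_{\sigma+,n}$ or $R_{\sigma-,n}$ exceeds $\rho_{\sigma,n}(\alpha_{n,t})$.

## 3 Theoretical properties

**Assumption 1 (Independence).** The $Y_i\sim\mathcal N(\mu_i,\Sigma_i)$ are independent.

**Assumption 2 (Effective rank).** Every $\Sigma_i$ belongs to $\mathcal C_k$, and they do not all vanish in any window.

### 3.1 Theoretical properties of the GSR metrics

Our first result applies to any quadratic test. It removes the dimension and the shapes of the covariances, and keeps only their traces.

**Theorem 3.1 (Spherical noise is least favourable).** *Let $k\ge1$, and let $X_i\sim\mathcal N(0,\Sigma_i)$, $i\le N$, be independent with $\Sigma_i\in\mathcal C_k$. Let $B$ be a symmetric $N\times N$ matrix, and put*
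$$S=\mathrm{diag}(\operatorname{tr}\Sigma_i/k),\qquad M=S^{1/2}BS^{1/2}.$$
*Suppose the eigenvalues $y_l$ of $M$ lie in $[-b,a]$, where $a,b\ge0$, and*
$$k\operatorname{tr}M\le-(4a+2b).\tag{3.1}$$
*Then, with independent $V_l\sim\chi_k^2$,*
$$\mathbb P\Big(\sum_{i,j}B_{ij}\langle X_i,X_j\rangle>0\Big)\le\mathbb P\Big(\sum_ly_lV_l>0\Big).$$

The main result removes the traces as well.

**Theorem 3.2 (Exact size of the mean test).** *Let Assumptions 1 and 2 hold with $k\ge4$, and let the mean be constant in the window. For every dimension $d$ and every admissible $x$,*
$$\mathbb P(\bar R_{\mu,n}>x)\le\mathbb P\big(F_{k,(n-1)k}>x\big).\tag{3.2}$$
*For integer $k\le d$, equality holds when $\Sigma_i$ is a common rank-$k$ orthogonal projection in one half and zero in the other.*

By continuity, the bound is also approached by nonsingular covariances. Setting the covariances of one half to zero gives a one-sample inequality. For independent $X_i\sim\mathcal N(0,\Sigma_i)$ with $\Sigma_i\in\mathcal C_k$, and for $r$ and $x$ as in (2.2),
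$$\mathbb P\Big(\Big\|\sum_{i=1}^nX_i\Big\|^2>r\sum_{i=1}^n\|X_i\|^2\Big)\le\mathbb P\big(F_{k,(n-1)k}>x\big).\tag{3.3}$$
For spherical observations we obtain the sharp range of (3.3).

**Theorem 3.3 (Spherical observations).** *Let $k\ge2$ be an integer, and let $X_i\sim\mathcal N(0,s_iI_k)$ be independent with arbitrary $s_i\ge0$. Then (3.3) holds whenever $r=nx/(n-1+x)\ge1+2/k$. For each $r\in(1,1+2/k)$ it fails for some $n$ and some $(s_i)$.*

At $k=1$ the expression $1+2/k$ is the constant $3$ of Bakirov and Székely (2006).

If the total variance is stable, the thresholds of Sun et al. (2022) remain valid with $k$ in place of $d$. The eigenvalues and eigenvectors may still change at every step.

**Proposition 3.4.** *Let Assumptions 1 and 2 hold with $k\ge4$.*

*(a) If $\mu_i$ and $\operatorname{tr}\Sigma_i$ are constant in the window, then for admissible $x$,*
$$\mathbb P(\bar R_{\mu,n}>x)\le\mathbb P(F_{k,2(n-1)k}>x).$$

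*(b) Suppose $\mu_i$ and $\operatorname{tr}\Sigma_i>0$ are constant in each half. Let $\gamma$ be the right trace divided by the left trace. Then for $x\ge(m+4)/(m-2)$,*
$$\max\big\{\mathbb P(R_{\sigma+,n}>\gamma x),\ \mathbb P(R_{\sigma+,n}<\gamma/x)\big\}\le\mathbb P(F_{m,m}>x).$$

### 3.2 Quality of the GSR test

#### 3.2.1 Level of the test for multiple windows

Theorem 3.2, Proposition 3.4(b) and the union bound give control over an infinite horizon.

**Corollary 3.5.** *Let Assumptions 1 and 2 hold, let $\mu_i$ be constant, and let $\sum_{n,t}\alpha_{n,t}\le\alpha$. The probability that Algorithm 1 ever reports a mean change is at most $\alpha$. If $\operatorname{tr}\Sigma_i$ is also constant, the probability that it ever reports a variance change is at most $2\alpha$.*

By conditioning, the same holds for $Y_i=\mu+\Sigma_i^{1/2}Z_i$, where $(\Sigma_i)$ is a random sequence satisfying these conditions and independent of the i.i.d. standard Gaussian vectors $Z_i$. The mean test therefore allows multivariate $t$ noise and exogenous stochastic volatility, without moment conditions.

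#### 3.2.2 Power of the variance test

**Theorem 3.6.** *In the model of Proposition 3.4(b), test $\gamma=1$. Suppose $\rho_{\sigma,n}(\alpha)$ and $\rho_{\sigma,n}(\beta)$ are admissible, and put*
$$\gamma^*=\rho_{\sigma,n}(\alpha)\,\rho_{\sigma,n}(\beta).$$
*The test $R_{\sigma+,n}>\rho_{\sigma,n}(\alpha)$ has level $\alpha$, and has power at least $1-\beta$ whenever $\gamma\ge\gamma^*$. If $k\le d$ is an integer and $1<\gamma<\gamma^*$, no level-$\alpha$ test has power at least $1-\beta$ against all alternatives with trace ratio $\gamma$.*

#### 3.2.3 Minimum radius of the mean separation

Suppose the mean changes by $\delta$ at the centre of the window. Put
$$\Delta=\frac{n^2\|\delta\|^2}{\sum_{i=1}^{2n}\operatorname{tr}\Sigma_i},\qquad v_k=\sqrt{\frac{2n}{(n-1)k}}.$$

**Theorem 3.7.** *Fix $n\ge2$ and $\alpha,\beta\in(0,1/2)$. Let $k\to\infty$ through the integers, with arbitrary $d\ge k$. Consider all alternatives satisfying Assumptions 1 and 2 and*
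$$\Delta\ge(z_\alpha+z_\beta)v_k.$$
*The minimum power of the test $\bar R_{\mu,n}>\rho_{\mu,n}(\alpha)$ tends to $1-\beta$. No sequence of tests with level $\alpha$ under Assumptions 1 and 2 has a larger limiting minimum power.*

## Conclusion

A lower bound on the effective rank can replace the dimension in the GSR thresholds. Halving the denominator degrees of freedom then protects the mean test against arbitrary changes of covariance within the class, and no smaller threshold does so for integer $k$. The bound $k$ must be supplied by the user, and multiple windows are combined by a union bound. Theorem 3.2 does not cover $k<4$. We also do not know whether its range (2.2) can be extended to $r\ge1+2/k$.

## Appendix A. Properties of sums of gamma variables

Throughout, $\kappa=k/2$ and $\varepsilon$ is a standard exponential variable. Let $\tau$ be a finite positive measure with finite support in $\mathbb R\setminus\{0\}$, and let $|\tau|$ be its mass. Put $Q_\tau=\sum_yy\,\Gamma_y$, where the $\Gamma_y$ are independent gamma variables with shape $\tau\{y\}$ and scale one. Write $f_\tau$ for its density, and
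$$\Phi_\tau(z)=\mathbb Ee^{zQ_\tau}=\prod_y(1-yz)^{-\tau\{y\}}.$$
For $\tau\ne0$, Fourier inversion gives
$$\Pi(\tau):=\mathbb P(Q_\tau>0)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\Phi_\tau(iv)\,\frac{dv}v.\tag{A.1}$$

Reducing a tail comparison to the location of a mode is an idea of Bock et al. (1987) and Székely and Bakirov (2003). We locate the mode using the standard integral equation for infinitely divisible densities (Steutel and van Harn, 2004).

**Lemma A.1.** *Suppose $|\tau|>2$, $\tau$ is supported in $[-b,\infty)$, and $\int y\,d\tau\le-b$. Then $f_\tau'(0)\le0$.*

*Proof.* The density $f=f_\tau$ has a bounded continuous derivative, since $|\tau|>2$. Real multiples of gamma variables and their independent sums are self-decomposable. Every self-decomposable law is unimodal (Yamazato, 1978). Let $u_0$ be a mode.

The identity $\Phi_\tau'=\Phi_\tau\int y(1-yz)^{-1}d\tau$ gives
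$$uf(u)=\int y\,\mathbb Ef(u-y\varepsilon)\,d\tau(y).$$
Differentiate, and use $y\,\mathbb Ef'(u-y\varepsilon)=f(u)-\mathbb Ef(u-y\varepsilon)$. This yields
$$f(u)+uf'(u)=\int\{f(u)-\mathbb Ef(u-y\varepsilon)\}\,d\tau(y).$$
Put $\omega(y)=1-\mathbb Ef(u_0-y\varepsilon)/f(u_0)\ge0$. At $u_0$, the second equation gives $\int\omega\,d\tau=1$. The first then gives
$$u_0=\int y\,d\tau-\int y\,\omega\,d\tau\le-b+b=0.$$
Hence $f$ is nonincreasing on $[0,\infty)$. ∎

Write $\tau_0\prec\tau_1$ if $\int\psi\,d\tau_0\le\int\psi\,d\tau_1$ for every convex $\psi$ with $\psi(0)=0$.

**Lemma A.2.** *Let $\tau_0\prec\tau_1$, with $\tau_1$ supported in $[-b,a]$ and $a,b\ge0$. If $\int y\,d\tau_1\le-(2a+b)$, then $\Pi(\tau_0)\le\Pi(\tau_1)$.*

*Proof.* The test functions $\pm y$, $(y-a)_+$ and $(-y-b)_+$ show that $\tau_0$ has the same first moment as $\tau_1$ and is supported in $[-b,a]$. If $a=0$, both probabilities vanish.

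Let $a>0$ and $\tau_t=(1-t)\tau_0+t\tau_1$. Then $b|\tau_t|\ge2a+b$, so $|\tau_t|>1$. The functions $|\Phi_{\tau_t}(iv)|$ are thus bounded by the integrable function $|\Phi_{\tau_0}(iv)|+|\Phi_{\tau_1}(iv)|$. Differentiating (A.1), we obtain
$$\frac d{dt}\Pi(\tau_t)=\int h_t\,d(\tau_1-\tau_0),\qquad h_t(y)=-\frac1\pi\int_0^\infty\operatorname{Im}\{\Phi_{\tau_t}(iv)\log(1-iyv)\}\frac{dv}v.$$
The function $h_t$ is $C^1$ and vanishes at zero. For $y\ne0$,
$$h_t''(y)=\frac1{2\pi}\int_{\mathbb R}\frac{iv\,\Phi_{\tau_t}(iv)}{(1-iyv)^2}\,dv=-f'_{\tau_t+2\delta_y}(0).$$
For $y\in[-b,a]$, the first moment of $\tau_t+2\delta_y$ is at most $-b$. Lemma A.1 shows that $h_t$ is convex on $[-b,a]$. Extend it linearly outside this interval. Since $\tau_0\prec\tau_1$, the derivative of $\Pi(\tau_t)$ is nonnegative. ∎

For a symmetric matrix $M$, let $\nu_M$ be the counting measure of its nonzero eigenvalues.

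**Proof of Theorem 3.1.** Put $s_i=\operatorname{tr}\Sigma_i/k$ and discard the indices with $s_i=0$. Let $K$ be block diagonal with blocks $(\Sigma_i/s_i)^{1/2}$. Then $K^2\preceq I$, and each block of $K^2$ has trace $k$. In standard Gaussian coordinates the quadratic form has matrix
$$\mathcal M=K(M\otimes I_d)K.$$
Write $M=\sum_ly_le_le_l^\top$ with orthonormal $e_l$, and set $E_l=K(e_le_l^\top\otimes I_d)K$. Then
$$\mathcal M=\sum_ly_lE_l,\qquad E_l\succeq0,\qquad\sum_lE_l\preceq I,\qquad\operatorname{tr}E_l=k.$$
Let $\psi$ be convex with $\psi(0)=0$. For a unit vector $e$, Jensen's inequality gives $\psi(e^\top\mathcal Me)\le\sum_l\psi(y_l)\,e^\top E_le$. Summing over an eigenbasis of $\mathcal M$, we get
$$\operatorname{tr}\psi(\mathcal M)\le k\operatorname{tr}\psi(M).\tag{A.2}$$
Thus $\frac12\nu_{\mathcal M}\prec\kappa\nu_M$. The two probabilities in the theorem are $\Pi(\frac12\nu_{\mathcal M})$ and $\Pi(\kappa\nu_M)$, and (3.1) is the condition of Lemma A.2. ∎

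## Appendix B. The least favourable variances

Let $r=nx/(n-1+x)\in(1,n)$ and $\theta=1-r/n$. Put $X_i=Y_i-\mu$ in the left half and $X_i=\mu-Y_i$ in the right half. By (2.1), the event $\bar R_{\mu,n}>x$ is the event $\sum B_{ij}\langle X_i,X_j\rangle>0$, where
$$B=\begin{pmatrix}J_n-rI&\theta J_n\\ \theta J_n&J_n-rI\end{pmatrix}=\theta J_{2n}-r\,\mathrm{diag}(C_n,C_n).\tag{B.1}$$
For nonzero $s\in[0,\infty)^{2n}$, define
$$S=\mathrm{diag}(s),\qquad|s|=\sum s_i,\qquad M(s)=S^{1/2}BS^{1/2},\qquad P(s)=\Pi(\kappa\nu_{M(s)}).$$
By (B.1), $M(s)$ has at most one positive eigenvalue. Its trace is $-(r-1)|s|<0$. The function $P$ is continuous and invariant under scaling, so it attains its maximum. It is also invariant under permutations within each half and under exchanging the halves.

At $s^*=(1,\dots,1,0,\dots,0)$, with $n$ ones, the nonzero eigenvalues are $n-r$ and, with multiplicity $n-1$, $-r$. Therefore
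$$P(s^*)=\mathbb P(F_{k,(n-1)k}>x)>0.\tag{B.2}$$

**Lemma B.1.** *Under (2.2), every $M(s)$ satisfies (3.1).*

*Proof.* Write $M(s)=M_0-(r-1)S$, where $M_0$ has zero diagonal. Within a half, $\sum_{i\ne j}s_is_j\le\frac{n-1}n(\sum s_i)^2$. Also $\theta^2\le\frac{n-1}n$. Hence
$$\operatorname{tr}M_0^2\le\frac{n-1}n|s|^2.\tag{B.3}$$
Let $a$ and $-b_0$ be the extreme eigenvalues of $M_0$. By Cauchy–Schwarz, $2a+b_0\le\sqrt5|s|$. The spectrum of $M(s)$ lies in $[-b,a]$ with $b=b_0+(r-1)|s|$. Since $(\kappa-1)(r-1)\ge5/2$,
$$2a+b\le(\sqrt5+r-1)|s|\le\kappa(r-1)|s|.\qquad∎$$

The next lemma is the main step.

**Lemma B.2.** *Let $s_1=\max_is_i$ and $s_2<s_1$.*

*(a) If $\kappa\ge2$ and $s$ maximizes $P$, then $r\le1+2/(\kappa-1)$.*

*(b) If $\kappa>1$, the right half of $s$ is zero, and $s$ maximizes $P$ among such vectors, then $r\le1+1/\kappa$.*

*Proof.* By (B.2), $M=M(s)$ has a positive eigenvalue. Scale $s$ so that this eigenvalue is $1$.

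*Step 1: the spectrum.* Let $e\in\mathbb R^{2n}$ have entries $1$ on the left and $\theta$ on the right. Then
$$B-ee^\top=\mathrm{diag}\big(-rI,\ (1-\theta^2)J_n-rI\big).$$
Multiply by $S^{1/2}$ on both sides and diagonalize the right block. This shows that $M$ is orthogonally similar to
$$qq^\top-\mathrm{diag}(\sigma_1,\dots,\sigma_{2n}).$$
Put $w_j=rq_j^2\ge0$. For $j\le n$ we have $w_j=\sigma_j=rs_j$. For $j>n$, the numbers $w_j,\sigma_j$ depend only on the right half of $s$, and $\sigma_j\le\sigma_1$.

At most one $\sigma_j$ is negative. In that case, its eigenvector is not orthogonal to $(\sqrt{s_i})_{i>n}$, so $q_j\ne0$. Since $q_j^2-\sigma_j\le1$, it follows that $\sigma_j>-1$. In case (b), $w_j=\sigma_j\ge0$ for all $j$.

By rank-one interlacing, the eigenvalues of $M$ other than $1$ can be labelled $-b_2,\dots,-b_{2n}$ so that
$$b_j\ge\max(\sigma_j,0).\tag{B.4}$$
At least one $b_j$ is positive. Define
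$$L_\sigma(z)=\frac1{1+\sigma z},\qquad A(z)=\sum_{j\ge3}w_jzL_{\sigma_j}(z),\qquad\Xi(z)=\prod_{j\ge3}(1+\sigma_jz).$$
The matrix determinant lemma gives, for $D(z)=\det(I-zM)$,
$$rD=\Xi\,\big\{r-A+(\sigma_1+\sigma_2)z(r-1-A)+\sigma_1\sigma_2z^2(r-2-A)\big\}.\tag{B.5}$$
The equation $D(1)=0$ reads
$$A(1)=r-\frac{\sigma_1}{1+\sigma_1}-\frac{\sigma_2}{1+\sigma_2}.\tag{B.6}$$

*Step 2: a log-concave density.* Put
$$\Psi=\Xi D^{-\kappa-1}=(1-z)^{-\kappa-1}\prod_{j\ge2}(1+b_jz)^{-\kappa-1}\prod_{j\ge3}(1+\sigma_jz).$$
Pair each factor $1+\sigma_jz$ with the factor for $b_j$ if $\sigma_j\ge0$, and with $(1-z)^{-\kappa-1}$ if $\sigma_j<0$. Then $\Psi$ is a product of terms
$$(1-tyz)(1-yz)^{-\kappa-1}=t(1-yz)^{-\kappa}+(1-t)(1-yz)^{-\kappa-1},\qquad0\le t\le1.$$
Each term is the moment generating function of $y$ times a variable with density proportional to $u^{\kappa-1}\{\kappa t+(1-t)u\}e^{-u}$ on $u>0$. This density is log-concave, and convolution preserves log-concavity. Thus $\Psi$ is the moment generating function of a log-concave density $f$, which is positive on $\mathbb R$.

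Moreover, $|\Psi(iv)|$ is $O(|v|^{-2\kappa})$ in case (a) and $O(|v|^{-2\kappa-1})$ in case (b). In both cases $f$ has two bounded continuous derivatives.

Set $g(u)=e^uf(u)/f(0)$, which is log-concave. The density $f$ has a gamma convolution factor of shape $\kappa$ and scale one. Therefore
$$g(u)=\int(u-t)_+^{\kappa-1}\,\pi(dt)\tag{B.7}$$
for a positive measure $\pi$ whose support is unbounded below. So $g$ is strictly increasing, and log-concavity gives $g'>0$. Put $c=g'(0)$ and $\lambda=1-c$.

*Step 3: two identities.* Define the linear functional
$$[h]=\frac1{2\pi f(0)}\int_{\mathbb R}\Psi(iv)h(iv)\,dv.$$
Fourier inversion gives $[z^jL_\sigma]=(-1)^j\,\mathbb Ef^{(j)}(\sigma\varepsilon)/f(0)$ for $j=0,1,2$. In particular, $[1]=1$ and $[z]=\lambda$. For $\sigma>-1$, put
$$p=\frac\sigma{1+\sigma},\qquad\eta(\sigma)=[(1-z)L_\sigma],\qquad\xi(\sigma)=[z(\lambda-z)L_\sigma].$$
Since $[z-\lambda]=0$ and $L_\sigma-1=-\sigma zL_\sigma$,
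$$c[zL_\sigma]-\lambda\eta(\sigma)=[(z-\lambda)L_\sigma]=\sigma\xi(\sigma).\tag{B.8}$$
The change of variables $\mathbb E\{e^{-\sigma\varepsilon}\varphi(\sigma\varepsilon)\}=(1-p)\mathbb E\varphi(p\varepsilon)$ gives $\eta(\sigma)=(1-p)\mathbb Eg'(p\varepsilon)>0$. It also gives
$$H(\sigma):=\sigma\eta(\sigma)=p\,\mathbb Eg'(p\varepsilon)=\mathbb Eg(p\varepsilon)-1,$$
$$Z(\sigma):=\sigma(1+\sigma)\xi(\sigma)=\mathbb E(cg-g')(p\varepsilon).$$

The function $cg-g'=g\,(c-g'/g)$ is nonpositive on $(-\infty,0]$. On $[0,\infty)$ it is nonnegative and nondecreasing. Hence $\xi\ge0$, with the value at zero following by continuity. Both $H$ and $Z$ are nonpositive for $\sigma\le0$, and nonnegative and nondecreasing for $\sigma\ge0$.

Integration by parts gives $[h'+h\Psi'/\Psi]=0$ for polynomials $h$ of degree at most two. Here
$$\frac{\Psi'}\Psi=\frac{\kappa+1}{1-z}-(\kappa+1)\sum_{j\ge2}b_jL_{b_j}+\sum_{j\ge3}\sigma_jL_{\sigma_j}.$$
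Take $h=1-z$, and then $h=(1-z)(z-\lambda)$. For the second choice, $[h']=c$, and $[hL_\sigma]=(1+\sigma)\xi(\sigma)$ by (B.8). We obtain
$$(\kappa+1)\sum_{j\ge2}H(b_j)-\sum_{j\ge3}H(\sigma_j)=\kappa,\qquad(\kappa+1)\sum_{j\ge2}Z(b_j)-\sum_{j\ge3}Z(\sigma_j)=c.$$
By (B.4) and monotonicity, $\sum H(b_j)\le1$ and $\sum Z(b_j)\le c/\kappa$. Consequently
$$H(\sigma_j)\le1\quad(j\ge3),\qquad\sum_{j\ge3}Z(\sigma_j)\le\frac c\kappa.\tag{B.9}$$

*Step 4: the conditions for a maximum.* Apply (A.1) with $\Phi=D^{-\kappa}$. We may differentiate in $s_i$ under the integral, one-sidedly if $s_i=0$. Indeed,
$$\partial_{s_i}\log D=-z\big\{B+zBS^{1/2}(I-zM)^{-1}S^{1/2}B\big\}_{ii},$$
so the differentiated integrand is $O((1+v)^{1-2\kappa})$, locally uniformly in $s$.

Put $U=[A+1-r]$ and $V=[z(A+2-r)]$. By (B.5),
$$\partial_{s_1}P=\kappa f(0)(U+\sigma_2V),\qquad\partial_{s_2}P=\kappa f(0)(U+\sigma_1V).$$
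At the maximum, the first derivative is zero and the second is nonpositive. Since $\sigma_1>\sigma_2\ge0$, this forces
$$V\le0\le U.$$

From now on, sums run over $j\ge3$, and $\eta_j=\eta(\sigma_j)$, $\xi_j=\xi(\sigma_j)$. We have $A(1)-A(z)=\sum w_j(1-z)L_{\sigma_j}/(1+\sigma_j)$. Together with (B.6) and $U\ge0$, this gives
$$\sum\frac{w_j\eta_j}{1+\sigma_j}=A(1)-(r-1)-U\le\frac1{1+\sigma_1}.$$
As $-1<\sigma_j\le\sigma_1$, we get $0\le\sum w_j\eta_j\le1$.

Next, $[zA]=\lambda[A]-\sum w_j\xi_j$, so $V=\lambda(1+U)-\sum w_j\xi_j$. From $V\le0\le U$ and $\xi_j\ge0$, we get $\max(\lambda,0)\le\sum w_j\xi_j$. Summing (B.8) with the weights $w_j$ now yields
$$c(r-1)\le c[A]=\lambda\sum w_j\eta_j+\sum w_j\sigma_j\xi_j\le\sum w_j(1+\sigma_j)\xi_j.\tag{B.10}$$
In case (b), $w_j=\sigma_j$, so the last sum is $\sum Z(\sigma_j)\le c/\kappa$. This proves (b).

*Step 5: case (a).* Since $\kappa\ge2$, (B.7) and Minkowski's inequality show that $g^{1/(\kappa-1)}$ is convex. Thus $g$ is convex and $(g/g')'\le1/(\kappa-1)$. Integrating from zero, we find
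$$\frac{cg(u)-g'(u)}u\le\frac{c\,g'(u)}{\kappa-1}\qquad(u\ne0).$$
For $\sigma\ne0$, write $H=H(\sigma)$ and $Z=Z(\sigma)$. Then
$$\frac Zp\le\frac{c\,T}{\kappa-1},\qquad T:=\mathbb E\{\varepsilon g'(p\varepsilon)\}.$$

If $p<0$, then $g'(p\varepsilon)$ is nonincreasing in $\varepsilon$. Chebyshev's association inequality gives $T\le\mathbb Eg'(p\varepsilon)=H/p$.

If $p>0$, apply the same inequality to $t$ and $(g'/g)(pt)$ under the weight $g(pt)e^{-t}dt$. Integration by parts gives $\mathbb E\{\varepsilon g(p\varepsilon)\}=1+H+pT$, so
$$T(1+H)\le(1+H+pT)\,H/p.$$
This simplifies to $T\le(1+H)H/p$.

By (B.9), both cases give $T\le2H/p$ at $\sigma=\sigma_j$. Hence
$$(1+\sigma_j)\xi_j\le\frac{2c}{\kappa-1}\,\eta_j.$$
For $\sigma_j=0$ this follows by letting $\sigma\uparrow0$. Insert it in (B.10) and use $\sum w_j\eta_j\le1$. This proves (a). ∎

**Proof of Theorem 3.2.** By Theorem 3.1 and Lemma B.1, the left side of (3.2) is at most $\max P$. Let $s$ be a maximizer. By symmetry, assume $s_1$ is its largest entry. Condition (2.2) gives $r>1+2/(\kappa-1)$. Lemma B.2(a) therefore shows that $s_1=\dots=s_n$.

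We now pair the two halves, as in the classical treatment of the Behrens–Fisher problem (see Scheffé, 1943), and average over pairings. For an $n\times n$ permutation matrix $O$, let $K_O=(I\ \ O)$ and $B_O=K_O^\top(J_n-rI)K_O$. The average of all $O$ is $J_n/n$, so the average of the $B_O$ is $B$.

Put $t_i=s_1+s_{n+i}$ for $i\le n$. The matrix $K_OSK_O^\top$ is diagonal, and its entries are a permutation of $t$. Hence every $S^{1/2}B_OS^{1/2}$ has the same nonzero eigenvalues as $M(t,0)$. For convex $\psi$, the function $\operatorname{tr}\psi(\cdot)$ is convex on symmetric matrices. It follows that $\kappa\nu_{M(s)}\prec\kappa\nu_{M(t,0)}$.

Lemmas A.2 and B.1 give $P(s)\le P(t,0)$. Thus $(t,0)$ is also a maximizer, and Lemma B.2(a) shows that $t$ is constant. So $\max P=P(s^*)$, and (B.2) gives (3.2). The equality case follows directly from (2.1). ∎

**Proof of Theorem 3.3.** The left side of (3.3) is $P(s_1,\dots,s_n,0,\dots,0)$. For $\kappa>1$ and $r>1+1/\kappa$, Lemma B.2(b) shows that it is at most $P(s^*)$. Continuity in $r$ and $\kappa$ gives the boundary cases.

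For sharpness, take $j$ equal positive variances and set the others to zero. Then $\|\sum X_i\|^2/\sum\|X_i\|^2$ has the law of $j\,\mathrm{Beta}(\kappa,(j-1)\kappa)$. Let $\varphi$ be the density of $\chi_k^2/k$. Expanding the beta density gives, in $L^1$,
$$\varphi(u)\Big\{1+\frac{(\kappa+1)(2u-1)-\kappa u^2}{2j}\Big\}+o(1/j).$$
Its tail at $r$ is therefore
$$p_j=\mathbb P(\chi_k^2>kr)+\frac{r\varphi(r)}{2j}\Big(1+\frac2k-r\Big)+o(1/j).$$
If $r<1+2/k$, some $p_j$ exceeds $\lim_np_n$. Then $p_j>p_n$ for all large $n$, which violates (3.3). ∎

**Proof of Proposition 3.4.** For (a), the nonzero eigenvalues of $B$ are $2n\theta$ and, with multiplicity $2n-2$, $-r$. Apply Theorem 3.1 and Lemma B.1.

For (b), centre each half and rescale the right half so that $\gamma=1$. Apply Theorem 3.1 to the matrix $\mathrm{diag}(-xC_n,C_n)$. Condition (3.1) becomes $m(x-1)\ge4+2x$, which is the stated range. Exchanging the halves gives the other bound. ∎

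## Appendix C. Power and minimum radius

We use two standard consequences of the Hunt–Stein theorem (Lehmann and Romano, 2005, Section 8.5). For two spherical Gaussian samples with unknown means, the one-sided $F$ test is maximin against a given variance ratio above one. In a Gaussian linear model with unknown variance, the $F$ test is maximin against a given noncentrality.

**Proof of Theorem 3.6.** The level and power follow from Proposition 3.4(b), since ties have probability zero. For the converse, restrict to the $k$-dimensional submodel with covariances $\sigma^2I_k$ and $\gamma\sigma^2I_k$. Its maximin power is $\mathbb P(\gamma F_{m,m}>\rho_{\sigma,n}(\alpha))$. This is below $1-\beta$ when $\gamma<\gamma^*$. ∎

**Proof of Theorem 3.7.** The central limit theorem gives $x:=\rho_{\mu,n}(\alpha)=1+(z_\alpha+o(1))v_k$. So $x$ is admissible for large $k$, and $\theta\to(n-1)/n$.

Take any sequence of alternatives, normalized by $\sum\operatorname{tr}\Sigma_i=1$. In (B.1), centre at the midpoint of the two means. Every $X_i$ then has mean $\delta/2$, for a suitable choice of the sign of $\delta$. Since $B\mathbf 1=2n\theta\mathbf 1$, the quadratic form equals
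$$Q=Q_0+\theta\Delta+2n\theta\Big\langle\delta,\sum_i(X_i-\mathbb EX_i)\Big\rangle,$$
where $Q_0$ is the form evaluated at the centred vectors. The last term has variance at most $4\theta^2\Delta/k$. It is $o_P(\Delta)$, because $k\Delta\to\infty$.

We have $\mathbb EQ_0=-(r-1)=-\theta(x-1)$. By (A.2) and (B.3), with $|s|=1/k$, the eigenvalues of $Q_0$ are $O(1/k)$ and
$$\operatorname{Var}Q_0\le\frac2k\Big\{\frac{n-1}n+(r-1)^2\Big\}=(1+o(1))\,\theta^2v_k^2.$$
The cumulants of order three and higher of $N_k=(Q_0-\mathbb EQ_0)/(\theta v_k)$ therefore tend to zero. Every subsequence of $N_k$ has a further subsequence converging to a centred normal law with variance at most one. Finally,
$$\frac Q{\theta v_k}=N_k-z_\alpha+o(1)+\frac\Delta{v_k}(1+o_P(1)).$$
As $\Delta/v_k\ge z_\alpha+z_\beta$ and $z_\beta>0$, we obtain $\liminf\mathbb P(Q>0)\ge1-\beta$.

For the converse, let the left half be identically zero and the right half be i.i.d. $\mathcal N(\delta,\sigma^2I_k)$. In this submodel the GSR test is the $F$ test with noncentrality $k\Delta$, so it is maximin. At $\Delta=(z_\alpha+z_\beta)v_k$, its power tends to $1-\beta$ by the central limit theorem. ∎
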